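\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dd}{{\rm d}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\RV}{{\rm RV}}
\newcommand{\rr}{\mathbin{\widetilde{\#}}}

\title{\bf Limit laws for iterated reversed relevation transforms\\ and the behaviour of their cumulative entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two continuous distributions $F$ and $G$ whose supports are intervals with the same left endpoint. We apply the reversed relevation transform repeatedly to $F$, always with inspection law $G$, and prove an extremal types theorem for this nonlinear recursion: we find all nondegenerate limits under affine normalization, with necessary and sufficient conditions for convergence. Apart from generalized Pareto laws, the limits are built from an explicit family $\Phi_\theta$, $0<\theta\le1$. Under the proportional reversed hazard rate model $F=G^a$ one has $\theta=\min\{a,1\}$. We then find the limit behaviour of the sequence of Di Crescenzo and Toomaj, in which the inspection law is updated as well. Their conjecture that its cumulative entropies decrease fails for $F(x)=x^3$, $0<x<1$. It holds for lifetimes with finite mean such that $F^{1/\alpha^*}$ is concave, where the constant $\alpha^*\approx2.88$ cannot be increased.
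\end{abstract}

\section{Introduction}
This paper determines the long-run behaviour of the distributions generated by the reversed relevation transform. The transform was introduced by Di Crescenzo and Toomaj \cite{DT} as the dual of the relevation of Krakowski \cite{Kr}. Given a lifetime $X$ and an inspection time $Y$, with cumulative distribution functions (CDFs) $F$ and $G$, one observes $Y=t$ and then draws from the past lifetime $[X\,|\,X\le t]$. The outcome $X[Y]$ can be fed back into the transform in three ways:
$$
L_{n+1}\stackrel{D}{=}X[L_n],\qquad V_{n+1}\stackrel{D}{=}V_n[Y],\qquad X_{n+1}\stackrel{D}{=}X_n[X_n'],
$$
where $X_n'$ is a copy of $X_n$. The first sequence consists of lower record values. The second describes a large population facing the same test again and again: each member is given a random deadline, and one who misses it is replaced by a random member who would have met it. The third is the learning model of \cite{DT}, where deadlines tighten as the population improves.

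The first recursion is linear in the distribution. Its dual is the minimal repair process (see Baxter \cite{Ba} and, for later work, \cite{BMMR}), and its limit laws were classified by Resnick \cite{Re73}. The other two are nonlinear, and we know of no limit theorem for them. Stochastic orderings and entropy identities for $X_n$ are given in \cite{DT}, following the work of Kapodistria and Psarrakos \cite{KP} on the dual sequence. On numerical grounds it is conjectured in \cite{DT} that the cumulative entropy of $X_n$ decreases in $n$ for every $F$.

Our main result is the counterpart for $V_n$ of Gnedenko's theorem on extremes \cite{Gn}. Suppose that $F$ and $G$ are continuous and supported on intervals with the same left endpoint. We prove that $nG(V_n)$ converges in distribution exactly when the CDF of $G(X[Y])$ is regularly varying at $0$. The index $\theta$ then lies in $[0,1]$, and the limit is an explicit law $\Phi_\theta$. We also prove that every nondegenerate affine limit of $V_n$ arises under this condition, and we list these limits. For $F=G^a$ the limit of $nG(V_n)$ changes with $a$ up to $a=1$ and then stays fixed. The key fact is that the factor by which $n$ steps multiply the reversed hazard rate obeys a scalar differential equation, with an error that is small uniformly in $n$.

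There are two related lines of work. Repeated conditioning on the event $\{X\le Y\}$ multiplies the density by a power of one fixed function. This is the selection scheme studied by Smerlak and Youssef \cite{SY}; for $F=G^a$ it leads to the gamma law of shape $a$, with no transition at $a=1$. Secondly, regular variation is known to govern the approach to self-similarity in some nonlinear equations of coarsening and coagulation; see Niethammer and Pego \cite{NP} and Menon and Pego \cite{MP}.

Section 2 contains elementary facts and the definition of $\Phi_\theta$. The limit theory of $V_n$ is developed in Section 3, and that of $X_n$ in Section 4. In Section 5 we disprove the conjecture on cumulative entropies and give conditions under which it is true.

\section{Background and preliminary results}
Throughout, $F$ and $G$ are continuous CDFs on $\mathbb R$ whose supports are intervals with a common left endpoint $l\ge-\infty$. Monotonicity is meant in the wide sense, and $\Rightarrow$ denotes convergence in distribution. The CDF of $X[Y]$ is
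$$
G\rr F(y)=G(y)+F(y)\int_y^\infty\frac{\dd G(t)}{F(t)},\qquad y>l .
$$
This is Definition 1 of \cite{DT}. In general it differs from the CDF of $X$ conditioned on $\{X\le Y\}$. Since $l=-\infty$ is allowed, a change of sign carries our limit theorems over to the ordinary relevation transform.

We write $k\in\RV_a$, $0\le a\le\infty$, if $k(\lambda x)/k(x)\to\lambda^a$ as $x\downarrow0$ for all $\lambda>1$; see \cite{BGT}. Two classical results will be used; see \cite[Chapter 0]{Re87}.
\begin{itemize}
\item \emph{Convergence of types.} If a sequence has nondegenerate limits under two affine normalizations $(a_n,b_n)$ and $(a_n',b_n')$, then $a_n'/a_n$ and $(b_n'-b_n)/a_n$ converge, to the coefficients of the unique increasing affine map relating the two limits.
\item \emph{Gnedenko's theorem.} The minima of samples from $G$ have a nondegenerate affine limit if and only if $nG(a_ny+b_n)\to\Lambda_\gamma(y)$ for some $\gamma\in\mathbb R$, $a_n>0$ and $b_n$. Here $\Lambda_\gamma(y)=(1+\gamma y)_+^{1/\gamma}\in[0,\infty]$ and $\Lambda_0(y)=e^y$. We then write $G\in D_\gamma$.
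\end{itemize}

Let $V_0=X$ and $V_{n+1}\stackrel{D}{=}V_n[Y]$. Let $H_n$ be the CDF of $V_n$ and put $K_n=H_n\circ G^{-1}$ on $(0,1)$. Then
\begin{equation}\label{rec}
K_{n+1}(x)=x+K_n(x)A_n(x),\qquad A_n(x)=\int_x^1\frac{\dd t}{K_n(t)},\qquad \dd K_{n+1}=A_n\,\dd K_n .
\end{equation}
For $n\ge1$ the function $K_n$ is the CDF of $G(V_n)$, and $H_n=K_n\circ G$. It is continuous on $[0,1]$, and strictly increasing until it reaches $1$. We denote its quantile function by $\xi_n$, and we abbreviate
$$
K=K_1=(G\rr F)\circ G^{-1}.
$$

\begin{lemma}\label{elem}
Let $\eta(u)=-u\log u-(1-u)\log(1-u)$. For $n\ge1$ and $x,u\in(0,1)$,
\begin{gather}
K_n(x)\ge1-(1-x)^n,\qquad n\xi_n(u)\le-\log(1-u),\label{dom}\\
\frac{K_{n+1}(x)}{K_n(x)}=1+\int_{K_n(x)}^1\frac{\xi_n(v)}{v^2}\,\dd v,\qquad
0\le K_{n+1}-K_n\le\frac{\eta(K_n)}{n}.\label{step}
\end{gather}
\end{lemma}
\begin{proof}
Since $A_n(x)\ge1-x$, we have $1-K_{n+1}\le(1-x)(1-K_n)$, as in \cite[Proposition 1]{DT}. This gives (\ref{dom}). Integration by parts yields $A_n(x)=1-x/K_n(x)+\int_x^1tK_n(t)^{-2}\dd K_n(t)$, which is the identity in (\ref{step}). The last bound follows from (\ref{dom}), because the derivative of $\eta(v)/v$ is $v^{-2}\log(1-v)$.
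\end{proof}

Our criteria involve $K$. The next result relates them to the initial data $K_0=F\circ G^{-1}$.

\begin{proposition}\label{index}
{\rm (a)} For $0\le\theta<1$, we have $K\in\RV_\theta$ if and only if $K_0\in\RV_\theta$. In that case $A_0(0)<\infty$ and $K\sim A_0(0)K_0$ at $0$.

{\rm (b)} If $K_0\in\RV_a$ with $1\le a\le\infty$, then $K\in\RV_1$.
\end{proposition}
\begin{proof}
(a) Either assumption gives $A_0(0)<\infty$, since $-A_0'=1/K_0$ and $-(\log A_0)'=1/(K(x)-x)$. Then $x/K_0(x)\le\int_0^x\dd t/K_0(t)\to0$, and $K\sim A_0(0)K_0$ by (\ref{rec}).

(b) We have
$$
\frac{K(x)}x-1=\frac{K_0(x)A_0(x)}x=\int_1^{1/x}\frac{K_0(x)}{K_0(xv)}\,\dd v .
$$
If $a>1$, the integrand is at most $Cv^{-b}$ for some $b>1$, so $K(x)/x$ has a finite positive limit. If $a=1$, the integral tends to infinity by Fatou's lemma. Then $xA_0'/A_0\to0$, so $A_0\in\RV_0$ and $K\sim K_0A_0\in\RV_1$.
\end{proof}

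We now introduce the limit laws. For $0\le\theta\le1$ and $s>0$ put
$$
\Psi_\theta(s)=s-\theta(1-e^{-s})>0,\qquad
z_\theta(s)=s\exp\Big\{-\int_s^\infty\Big(\frac1{\Psi_\theta(v)}-\frac1v\Big)\dd v\Big\}.
$$
Then $z_\theta'/z_\theta=1/\Psi_\theta$, $z_\theta(s)\le s$, and $z_\theta(s)\sim s$ as $s\to\infty$. Thus $z_\theta$ is an increasing bijection of $(0,\infty)$. By separation of variables, its inverse $s_\theta$ is the only positive solution of
\begin{equation}\label{ode}
zs'(z)=s(z)-\theta\big(1-e^{-s(z)}\big),\qquad \lim_{z\to\infty}s(z)/z=1 .
\end{equation}

\begin{definition}
For $0\le\theta\le1$, let $Z_\theta$ be a nonnegative random variable with CDF
\begin{equation}\label{Phi}
\Phi_\theta(z)=\frac{z}{\Psi_\theta(s_\theta(z))}=\exp\Big\{-\theta\int_z^\infty e^{-s_\theta(w)}\frac{\dd w}{w}\Big\},\qquad z>0 .
\end{equation}
\end{definition}

The two expressions agree because they have the same logarithmic derivative and tend to $1$ at infinity. We have $Z_0=0$. For $\theta>0$, the function $\Phi_\theta$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and $\Phi_\theta\in\RV_\theta$. Equation (\ref{ode}) gives $s_\theta(z)-z\to\theta$ at infinity and $s_1(z)\sim2/\log(1/z)$ at $0$. Hence, for $\theta>0$,
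$$
1-\Phi_\theta(z)\sim\theta e^{-\theta}\,\frac{e^{-z}}z\quad(z\to\infty),\qquad
\Phi_1(z)\sim\tfrac12z\log^2z\quad(z\to0).
$$
In particular, these laws are neither gamma nor Weibull.

\section{Sequence with a fixed inspection law}
Let $\mu=\dd\log K$ be the reversed hazard measure of $K$ on $(0,1)$. For $k,n\ge1$ define
$$
r_k(x)=\frac{x}{K_{k+1}(x)-x}=\frac{x}{K_k(x)A_k(x)},\qquad S_n(x)=\sum_{k=1}^{n-1}\log(1+r_k(x)).
$$
Although $S_n$ depends on the whole history of the recursion, it satisfies an almost closed equation.

\begin{lemma}\label{key}
For every $n\ge1$,
\begin{align}
\dd\log K_n&=e^{-S_n}\,\dd\mu,\label{haz}\\
\dd S_n&=(1+\varepsilon_n)\,S_n\,\frac{\dd x}x-(1-e^{-S_n})\,\dd\mu,\label{main}
\end{align}
where $0\le\varepsilon_n(x)\le r_1(x)$. Moreover, $r_1(x)\to0$ as $x\downarrow0$.
\end{lemma}
\begin{proof}
By (\ref{rec}) we have $1+r_k=K_{k+1}/(K_kA_k)$ and $\dd\log K_{k+1}=(1+r_k)^{-1}\dd\log K_k$. This proves (\ref{haz}), and also shows that
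$$
S_n=\log K_n-\log K-\sum_{k=1}^{n-1}\log A_k .
$$
Since $-\dd\log A_k=r_k\,\dd x/x$, we obtain
$$
\dd S_n=(e^{-S_n}-1)\,\dd\mu+\sum_{k=1}^{n-1}r_k\,\frac{\dd x}x .
$$
Now $r_k$ decreases in $k$, and $\log(1+r)\le r\le(1+r)\log(1+r)$. Hence the last sum lies between $S_n$ and $(1+r_1)S_n$, which gives (\ref{main}).

If $A_1(0)=\infty$, then $r_1\le1/A_1\to0$, because $K(x)\ge x$. If $A_1(0)<\infty$, then $x/K(x)\le\int_0^x\dd t/K(t)\to0$, and again $r_1\to0$.
\end{proof}

\begin{theorem}\label{T1}
The sequence $nG(V_n)$ converges in distribution if and only if $K\in\RV_\theta$ for some $\theta$. In that case $0\le\theta\le1$ and $nG(V_n)\Rightarrow Z_\theta$. Moreover, uniformly in $y$,
\begin{equation}\label{unif}
H_n(y)=o(1)+\begin{cases}\Phi_\theta(nG(y)),&\theta>0,\\[1mm]
\min\{1,F(y)/F(G^{-1}(1/n))\},&\theta=0.\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $K\in\RV_\theta$. Since $K(x)\ge x$, we have $\theta\le1$. Let $\mu_n$ be the image of $\mu$ under $x\mapsto nx$. Regular variation gives
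\begin{equation}\label{mun}
\mu_n[z,z']\to\theta\log(z'/z)\ \text{ locally uniformly},\qquad \sup_{x>0}\mu[x,2x]<\infty .
\end{equation}
Consequently $m(x)=x\int_x^1t^{-1}\dd\mu(t)$ is bounded and tends to $\theta$ as $x\downarrow0$.

We have $\log(1+r_k(x))\ge-\log(1-x)\ge x$, while (\ref{main}) implies $\dd(S_n/x)\ge-x^{-1}\dd\mu$. Therefore
\begin{equation}\label{bounds}
(n-1)x\le S_n(x)\le\frac{x}{x_0}S_n(x_0)+m(x),\qquad 0<x<x_0<1 .
\end{equation}
For fixed $x_0$ we have $K_k(x_0)\to1$, so $S_n(x_0)/n\to-\log(1-x_0)$. Thus the functions $z\mapsto S_n(z/n)$ are locally uniformly bounded on $(0,\infty)$. By (\ref{main}) and (\ref{mun}) they are locally equicontinuous, and every subsequential limit $s$ solves the differential equation in (\ref{ode}). Letting $n\to\infty$ and then $x_0\downarrow0$ in (\ref{bounds}) gives $z\le s(z)\le z+\theta$. Hence $s=s_\theta$, and $S_n(z/n)\to s_\theta(z)$ locally uniformly. By (\ref{haz}),
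$$
-\log K_n(z/n)=\int_z^ne^{-S_n(w/n)}\dd\mu_n(w)\longrightarrow\theta\int_z^\infty e^{-s_\theta(w)}\frac{\dd w}w .
$$
Here the tails are controlled by (\ref{mun}) and by $e^{-S_n(w/n)}\le e^{-w/2}$, $n\ge2$. So $nG(V_n)\Rightarrow Z_\theta$. For $\theta>0$ the limit CDF is continuous, and (\ref{unif}) follows.

Let $\theta=0$ and $\epsilon>0$. By (\ref{bounds}), $S_n\le2\epsilon$ on $(0,\epsilon/n]$ for large $n$. On this interval (\ref{haz}) gives
$$
\frac{K(x)}{K(\epsilon/n)}\le\frac{K_n(x)}{K_n(\epsilon/n)}\le\Big(\frac{K(x)}{K(\epsilon/n)}\Big)^{\exp(-2\epsilon)} .
$$
Also $K_n(\epsilon/n)\to1$ and $K(\epsilon/n)\sim K(1/n)$. As $\epsilon$ is arbitrary, $K_n-\min\{1,K/K(1/n)\}\to0$ uniformly. Proposition \ref{index}(a) now gives (\ref{unif}).

\emph{Necessity.} Suppose that $nG(V_n)$ has a limit with CDF $\Phi$. We follow equation (\ref{main}) along the curve $nx=c$, where $c>0$ is a continuity point of $\Phi$. By (\ref{dom}), $u=\Phi(c)$ is positive. Put $x_n=c/n$ for $n>c$. Both $K_n(x_n)$ and $K_n(x_{n+1})$ tend to $u$. By Lemma \ref{elem} and dominated convergence,
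$$
n\log\frac{K_{n+1}(x_{n+1})}{K_n(x_{n+1})}\to p:=\int_u^1\frac{\Phi^{-1}(v)}{v^2}\dd v,\qquad
n\log(1+r_n(x_{n+1}))\to q:=\frac cu .
$$
Define $s(x)=S_n(x)$ for $x\in(x_{n+1},x_n]$, and let $\dd\nu=e^{-s}\dd\mu$. By (\ref{haz}),
$$
\nu(x_{n+1},x_n]=\log K_n(x_n)-\log K_{n+1}(x_{n+1})+\frac{p+o(1)}n .
$$
These masses tend to $0$, and the first two terms telescope. Hence, for $0<x<y$ and $\ell=\log(y/x)$,
\begin{equation}\label{nu}
\nu(x,y]=p\ell+o(1+\ell)\qquad\text{as }y\downarrow0,\text{ uniformly in }x.
\end{equation}
At $x_{n+1}$ the function $s$ jumps downwards by $\log(1+r_n(x_{n+1}))=(q+o(1))/n$. Between jumps it obeys (\ref{main}). With the same uniformity we get
\begin{equation}\label{curve}
s(y)-s(x)=\int_x^y(1+o(1))\,s(t)\frac{\dd t}t-\int_x^y(e^{s}-1)\,\dd\nu-q\ell+o(1+\ell).
\end{equation}

We claim that $s(x)$ has a limit in $[0,\infty]$ as $x\downarrow0$. Suppose not. The function $f(v)=v-p(e^v-1)-q$ has at most two zeros. Choose $v_0$ strictly between the lower and upper limits of $s$ with $f(v_0)\ne0$, and a short closed interval $I$ around $v_0$ which also lies strictly between them. If $s$ takes values in $I$ throughout $[x,y]$, then (\ref{nu}) and (\ref{curve}) give
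$$
s(y)-s(x)=\big(f(v_0)+O(|I|)\big)\ell+o(1+\ell).
$$
For $|I|$ small, this is at least $-o(1)$ if $f(v_0)>0$, and at most $o(1)$ if $f(v_0)<0$. But the jumps of $s$ tend to $0$. So, arbitrarily near the origin, $s$ traverses half of $I$ without leaving $I$, and it does so in both directions. This contradiction proves the claim. Call the limit $s_0$.

Next, $(e^s-1)\dd\nu\le\dd\mu$ and $\mu(x,y]\le-\log K(x)\le\log(1/x)$. For a fixed small $y$, formula (\ref{curve}) and $s\ge0$ therefore give $\int_x^ys(t)\dd t/t=O(\log(1/x))$. Thus $s_0<\infty$. Finally, by (\ref{nu}),
$$
\log\frac{K(\lambda x)}{K(x)}=\int_x^{\lambda x}e^s\,\dd\nu\longrightarrow pe^{s_0}\log\lambda,\qquad\lambda>1,
$$
so $K$ is regularly varying.
\end{proof}

Theorem \ref{T1} and Proposition \ref{index} give the following transition.

\begin{corollary}\label{trans}
If $F\circ G^{-1}\in\RV_a$ with $0\le a\le\infty$, then $nG(V_n)\Rightarrow Z_{\min\{a,1\}}$. In particular, $nG(V_n)\Rightarrow Z_1$ whenever $F=G$.
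\end{corollary}

\begin{example}
Let $X$ and $Y$ be exponential with rates $a$ and $1$. Let $U_n$ result from $n$ ordinary relevations of $X$ at inspection times distributed as $Y$. Corollary \ref{trans}, applied to $-X$ and $-Y$, gives
$$
\mathbb P(U_n-\log n>y)\longrightarrow\Phi_{\min\{a,1\}}(e^{-y}).
$$
Thus the survival function becomes a travelling wave in the time $\log n$, and all rates $a\ge1$ select the same wave. This resembles the selection of the critical wave in the Kolmogorov--Petrovskii--Piskunov equation \cite{Br}.

Here, however, a bound on the initial tail is not enough. Take $K_0(x)=x(1+\frac12\sin\log x)$, so that $G/2\le F\le3G/2$. Then $K(x)\sim CK_0(x)\log(1/x)$ for some $C>0$. This is not regularly varying, so $nG(V_n)$ has no limit.
\end{example}

\begin{remark}
The recursion for $H_n$ is the self-consistency algorithm \cite{Tu} for observations that are all left censored, with censoring law $G$. When $K\in\RV_\theta$, Theorem \ref{T1} gives the exact behaviour of its log-likelihood. Indeed, by (\ref{dom}) and dominated convergence,
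$$
-n\int\log H_n\,\dd G\longrightarrow-\int_0^\infty\log\Phi_\theta(z)\,\dd z=\theta\int_0^\infty e^{-s_\theta(z)}\dd z .
$$
\end{remark}

\subsection{Affine normalization}
In the next theorem nothing is assumed about the norming constants or about the tails of $F$ and $G$.

\begin{theorem}\label{T2}
There exist $a_n>0$ and $b_n$ such that $(V_n-b_n)/a_n$ has a nondegenerate limit CDF $H$ if and only if one of the following holds for some $\gamma\in\mathbb R$.
\begin{enumerate}
\item[\rm(i)] $K\in\RV_\theta$ with $0<\theta\le1$, and $G\in D_\gamma$. Then $H$ is of the type $\Phi_\theta\circ\Lambda_\gamma$.
\item[\rm(ii)] $K\in\RV_0$ and $F\in D_\gamma$. Then $H$ is of the type $\min\{1,\Lambda_\gamma\}$.
\end{enumerate}
\end{theorem}
The laws in (ii) are the reflected generalized Pareto laws of \cite{BH} and \cite{Pi}.
\begin{proof}
Sufficiency and the form of the limits follow from (\ref{unif}). Conversely, suppose that $H_n(a_ny+b_n)\to H(y)$ weakly, with $H$ nondegenerate. In Steps 1--3 we show that $nG(V_n)$ converges in distribution.

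If $nG(V_n)\Rightarrow0$, we may go directly to Step 4. Otherwise, by (\ref{dom}) and Helly's theorem, there are subsequences along which $n\xi_n$ converges, at continuity points, to an increasing right-continuous function $z\not\equiv0$ on $(0,1)$. Fix any such subsequence.

\emph{Step 1: the limiting flow.} For $1\le\lambda\le2$ let $R_{n,\lambda}=K_{\lfloor\lambda n\rfloor}\circ\xi_n$, extended so as to fix $0$ and $1$. Thus $H_{\lfloor\lambda n\rfloor}=R_{n,\lambda}\circ H_n$. Each $R_{n,\lambda}$ is concave, since by (\ref{rec}) its derivative is a product of the decreasing functions $A_k\circ\xi_n$.

By concavity and (\ref{step}), along a further subsequence $R_{n,\lambda}(u)\to R_\lambda(u)$ locally uniformly in $(u,\lambda)\in(0,1)\times[1,2]$. The limit is Lipschitz in $\lambda$, with $R_1(u)=u$ and $0\le\partial_\lambda R_\lambda\le\eta(R_\lambda)$. The integral of $1/\eta$ diverges at both $0$ and $1$. Hence $R_\lambda(0+)=0$, and $R_\lambda(u)<1$ for $u<1$. Being concave and increasing, $R_\lambda$ is therefore a homeomorphism of $[0,1]$.

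It follows that $n\xi_{\lfloor\lambda n\rfloor}\to z\circ R_\lambda^{-1}$ at continuity points. Summing the logarithms of (\ref{step}), with (\ref{dom}) for domination, we obtain
\begin{equation}\label{flow}
\log\frac{R_\lambda(u)}u=\int_1^\lambda\dd\sigma\int_{R_\sigma(u)}^1\frac{z(R_\sigma^{-1}(v))}{v^2}\,\dd v .
\end{equation}
The inner integral is positive and continuous in $\sigma$. So $\lambda\mapsto R_\lambda(u)$ has a positive continuous derivative for every $u\in(0,1)$.

\emph{Step 2: the flow is a translation.} Along our subsequence, $H_{\lfloor\lambda n\rfloor}(a_ny+b_n)\to R_\lambda(H(y))$ weakly. By convergence of types,
$$
R_\lambda\circ H=H\circ g_\lambda,
$$
where $g_\lambda$ is increasing, affine and continuous in $\lambda$. Let $J$ be the interior of $\{0<H<1\}$. Then $g_\lambda(J)=J$, and $g_\lambda(y)>y$ on $J$ for $\lambda>1$. So either $J=\mathbb R$ and the $g_\lambda$ are translations, or $J$ is a half-line and they are dilations about its endpoint $y_0$.

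Accordingly, let $M(y)$ be $H(y)$, $H(y_0+e^y)$ or $H(y_0-e^{-y})$. The function $M$ depends only on $H$, and
\begin{equation}\label{conj}
R_\lambda(M(y))=M(y+t(\lambda)),\qquad y\in\mathbb R,
\end{equation}
where $t$ is continuous and strictly increasing, with $t(1)=0$. By (\ref{conj}), $M$ is continuous and strictly increasing. Its limits at $\pm\infty$ are fixed by $R_2$, so it maps $\mathbb R$ onto $(0,1)$.

Take $\lambda_0\in(1,2)$ at which $t$ is differentiable, and $y$ such that $M$ is differentiable at $y+t(\lambda_0)$. Step 1 and (\ref{conj}) force $t'(\lambda_0)>0$. Using (\ref{conj}) for every $y$, we see that $M$ has a positive derivative everywhere. The same then holds for $t$. Differentiation of (\ref{flow}) now yields
$$
t'(\lambda)\,(\log M)'(M^{-1}(u))=\int_u^1\frac{z(R_\lambda^{-1}(v))}{v^2}\,\dd v,\qquad0<u<1 .
$$
Hence
\begin{equation}\label{shape}
z\circ R_\lambda^{-1}=t'(\lambda)\,z_*,
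\end{equation}
where the function $z_*$ depends only on $H$, and not on $\lambda$ or on the subsequence.

\emph{Step 3: the scale.} Put $w=z_*\circ M$. By (\ref{conj}) and (\ref{shape}),
$$
t'(1)\,w(y-t(\lambda))=t'(\lambda)\,w(y).
$$
Thus $w$ is positive, and $\log w$ is a monotone function whose increments do not depend on $y$. So $w(y)=w(0)e^{cy}$, and $c>0$ because $z(0+)=0$ by (\ref{dom}). It follows that $t'(\lambda)e^{ct(\lambda)}=t'(1)$. With $\kappa=ct'(1)$ this integrates to $e^{ct(\lambda)}=1+\kappa(\lambda-1)$.

Define the bounded sequence $\kappa_n=cn\xi_n(1/2)/z_*(1/2)$. By (\ref{shape}) we have $z=\kappa z_*/c$, and along our subsequence
\begin{equation}\label{kappa}
\kappa_n\to\kappa,\qquad\kappa_{\lfloor\lambda n\rfloor}\to\frac{\lambda\kappa}{1+\kappa(\lambda-1)} .
\end{equation}
Along a subsequence with $z\equiv0$ the same relations hold with $\kappa=0$, since $\kappa_n/n$ decreases. Therefore, along the full sequence,
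$$
\kappa_{2n}=\frac{2\kappa_n}{1+\kappa_n}+o(1).
$$

There is $\delta\in(0,1)$ with $\kappa_n\ge\delta$ infinitely often. Choose a large such index $n_0$. Since $2\delta/(1+\delta)>\delta$, induction gives $\kappa_{2^jn_0}\ge\delta$ for all $j$. Taking lower and upper limits in the last display, we find $\kappa_{2^jn_0}\to1$. By (\ref{kappa}), $\kappa_{\lfloor\lambda2^jn_0\rfloor}\to1$ for each $\lambda\in[1,2]$. The convergence is uniform in $\lambda$ because $\kappa_n/n$ decreases. Hence $\kappa_n\to1$. Every subsequential limit of $n\xi_n$ thus equals $z_*/c$, and $nG(V_n)$ converges.

\emph{Step 4: conclusion.} By Theorem \ref{T1}, $K\in\RV_\theta$ for some $\theta\in[0,1]$. If $\theta>0$, then (\ref{unif}) gives $nG(a_ny+b_n)\to\Phi_\theta^{-1}(H(y))$ at continuity points of $H$. So the minima from $G$ have a nondegenerate limit, and (i) holds.

If $\theta=0$, let $p_n=K_0(1/n)$. Then $p_n\to0$ and $p_{n+1}/p_n\to1$. Put $a(p)=a_n$ and $b(p)=b_n$ for $p_{n+1}<p\le p_n$. By (\ref{unif}), as $p\downarrow0$,
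\begin{equation}\label{pot}
\frac{F^{-1}(pu)-b(p)}{a(p)}\longrightarrow H^{-1}(u)
\end{equation}
at continuity points $u\in(0,1)$. Fix $\lambda<1$ so close to $1$ that $H^{-1}$ is not constant on $(0,\lambda)$. By convergence of types, $a(\lambda p)/a(p)$ has a positive limit and $(b(\lambda p)-b(p))/a(p)$ converges. Writing $pu=(\lambda^{-j}p)(\lambda^ju)$, we see that the left side of (\ref{pot}) has a finite limit for all but countably many $u>0$. So the minima from $F$ have a nondegenerate limit, and (ii) holds.
\end{proof}

\section{Sequence with an updated inspection law}
We turn to the sequence of \cite{DT}, whose CDFs are $F_1=F$ and $F_{n+1}=F_n\rr F_n$. With $T_n=-\log F_n$ and $T=T_1$, it is shown there that
$$
F_{n+1}=F_n(1+T_n),\qquad T_{n+1}=\psi(T_n),\qquad\psi(t)=t-\log(1+t).
$$
Let $\chi=\psi^{-1}$, let $\chi^n$ be its $n$th iterate, and put $t_n=\chi^n(1)$ for $n\in\mathbb Z$. Let $E$ be a standard exponential variable. Part (i) below is an instance of L\'evy's classical construction of an Abel function; see \cite{Sz}.

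\begin{theorem}\label{T3}
{\rm(i)} We have $t_n\sim n\log n$, and $\mathcal A(t)=\lim_n(\chi^n(t)-t_n)/\log n$ exists for all $t>0$. The function $\mathcal A$ is an increasing concave bijection from $(0,\infty)$ onto $\mathbb R$, and $\mathcal A\circ\psi=\mathcal A-1$.

{\rm(ii)} Let $W=\mathcal A(E)$, whose law does not depend on $F$. Then
$$
\mathcal A(T(X_{n+1}))\stackrel{D}{=}W+n,\qquad\frac{T(X_{n+1})-t_n}{\log n}\Rightarrow W .
$$

{\rm(iii)} The sequence $(X_{n+1}-b_n)/a_n$ converges in distribution if and only if $(F^{-1}(e^{-t_n}n^{-w})-b_n)/a_n$ converges to a finite decreasing function $k(w)$ at each of its continuity points $w\in\mathbb R$. The limit is then $k(W)$.
\end{theorem}
\begin{proof}
(i) Let $\Delta_n=t_{n+1}-t_n=\log(1+t_{n+1})$. For $n\ge1$ we have $n\log2\le t_n\le1+n\log(1+t_n)$. Hence $\Delta_n\sim\log n$ and $t_n\sim n\log n$. Also $t_j\to0$ as $j\to-\infty$.

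The functions $\mathcal A_n=(\chi^n-t_n)/\Delta_n$ are increasing and concave, and $\mathcal A_n(t_j)\to j$ for each $j\in\mathbb Z$. So $\mathcal A_n(t)$ is bounded for each $t$. Moreover $\mathcal A_{n+1}=c_n\circ\mathcal A_n$, where $c_n$ is concave and fixes $0$ and $1$. Therefore $\mathcal A_n(t)$ increases in $n$ for $t\in[t_0,t_1]$, and decreases in $n$ otherwise. The limit $\mathcal A$ is increasing and concave with $\mathcal A(t_j)=j$, so it is a bijection. The functional equation follows from $\mathcal A_n\circ\chi=1+\mathcal A_{n+1}\Delta_{n+1}/\Delta_n$.

(ii) Since $T_{n+1}(X_{n+1})\stackrel{D}{=}E$, we have $T(X_{n+1})\stackrel{D}{=}\chi^n(E)$, and (i) applies.

(iii) The quantile of $X_{n+1}$ of order $e^{-t}$ is $F^{-1}(e^{-t_n}n^{-\mathcal A(t)+o(1)})$. Convergence in distribution is equivalent to convergence of quantiles at continuity points. The claim follows by monotonicity.
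\end{proof}

\begin{example}
(a) For $F(x)=\exp(-x^{-\gamma})$, $x>0$, with $\gamma>0$, we obtain $\gamma n(1-t_n^{1/\gamma}X_{n+1})\Rightarrow W$.

(b) Let $l=0$ and $F\in\RV_\alpha$ with $0<\alpha<\infty$, as for the uniform, gamma and Weibull laws. Then $F^{-1}(e^{-t_n}n^{-w'})=o(F^{-1}(e^{-t_n}n^{-w}))$ for $w'>w$. This forces any finite limit $k$ to be constant. Hence $X_n$ has no nondegenerate affine limit.
\end{example}

\section{Connection with the cumulative entropy}
In this section $l=0$ and $\mathbb E(X)<\infty$. The cumulative entropy \cite{DL} of $X$ is $\CE(X)=\int_0^\infty F(x)T(x)\,\dd x$. As observed in \cite{DT}, integration of $F_{n+1}-F_n=F_nT_n$ gives
\begin{equation}\label{means}
\CE(X_n)=\mathbb E(X_n)-\mathbb E(X_{n+1}).
\end{equation}
The conjecture in \cite[Section 5.1]{DT} is that this sequence always decreases. Define
$$
\rho(\alpha)=\int_0^\infty\frac{1+2t}{1+t}\,e^{-\beta t}\dd t=\frac2\beta-e^\beta E_1(\beta),\qquad\beta=1+\frac1\alpha,
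$$
where $E_1$ is the exponential integral. The function $\rho$ is strictly increasing. The second and fifth convergents of the continued fraction \cite[5.1.22]{AS} give
$$
\frac1{\beta+1}<e^\beta E_1(\beta)<\frac{\beta^2+5\beta+2}{\beta(\beta^2+6\beta+6)} .
$$
Hence $\rho(2)<14/15$ and $\rho(3)>285/284$. So $\rho(\alpha^*)=1$ for a unique $\alpha^*\in(2,3)$. Numerically, $\alpha^*\approx2.88$.

\begin{theorem}\label{T4}
{\rm(i)} If $F^{1/\alpha}$ is concave on $(0,\infty)$ for some $\alpha\ge1$, then
$$
\CE(X_{n+1})\le\rho(\alpha)\,\CE(X_n),\qquad n\ge1 .
$$
Equality holds for $n=1$ when $F(x)=x^\alpha$, $0<x<1$. Thus the cumulative entropies decrease for all such $F$ if and only if $\alpha\le\alpha^*$. In particular, the conjecture fails for $F(x)=x^3$.

{\rm(ii)} If $F(2x)=O(F(x))$ as $x\downarrow0$, then $\CE(X_{n+1})/\CE(X_n)\to0$.

{\rm(iii)} For each $N$, all $N!$ strict orderings of $\CE(X_1),\dots,\CE(X_N)$ occur for absolutely continuous $F$ with bounded support. For some such $F$, we have $\CE(X_{n+1})>\CE(X_n)$ for infinitely many $n$.
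\end{theorem}
\begin{proof}
(i) We have $F_2T_2=FT\,\omega(T)$, where $\omega(t)=(1+t)\psi(t)/t$ is increasing. Let $Q$ be the inverse of $F^{1/\alpha}$, which is convex on $(0,1)$. Substituting $x=Q(e^{-t/\alpha})$, we see that $\CE(X_2)/\CE(X_1)$ is the mean of $\omega$ under the density proportional to $te^{-\beta t}Q'(e^{-t/\alpha})$. The last factor decreases in $t$. Chebyshev's covariance inequality and two integrations by parts give
$$
\frac{\CE(X_2)}{\CE(X_1)}\le\beta^2\int_0^\infty(1+t)\psi(t)e^{-\beta t}\dd t=\int_0^\infty\Big(2-\frac1{1+t}\Big)e^{-\beta t}\dd t=\rho(\alpha),
$$
with equality when $Q$ is linear.

With $v=F^{1/\alpha}$ we have $F_2^{1/\alpha}=v^{1-1/\alpha}(v-\alpha v\log v)^{1/\alpha}$. This is increasing in $v$, and it is concave in $v$, being a weighted geometric mean of nonnegative concave functions. So $F_2^{1/\alpha}$ is concave, and the bound follows for all $n$ by induction.

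(ii) Fix $C>1$. Since $T(x)\to\infty$ as $x\downarrow0$, there is $x_0>0$ with $F_2(x)\ge F(Cx)$ for $x\le x_0$. The map $u\mapsto u(1-\log u)$ is increasing, so $F_{n+1}(x)\ge F_n(Cx)$ for these $x$ and all $n$. For $x>x_0$ we use $1-F_{n+1}\le(1-F_n)^2$. Integration gives
$$
\mathbb E(X_{n+1})\le\big(C^{-1}+1-F_n(x_0)\big)\,\mathbb E(X_n).
$$
Hence $\mathbb E(X_{n+1})/\mathbb E(X_n)\to0$, and (\ref{means}) proves the claim.

(iii) Let $B=\mathcal A^{-1}$ and
$$
\varphi(w)=B(w)e^{-B(w)}=e^{-B(w-1)}-e^{-B(w)}=\mathbb P(w-1<W\le w).
$$
Thus $\varphi$ is a continuous probability density. For a positive, continuous and integrable function $j$ on $\mathbb R$, define $F$ by $T\big(\int_w^\infty j\big)=B(w)$. This CDF is absolutely continuous with bounded support, and
$$
\CE(X_{n+1})=\int_{\mathbb R}\varphi(w-n)\,j(w)\,\dd w,\qquad n\ge0 .
$$

The Fourier transform $\widehat\varphi$ does not vanish near $0$, so distinct translates of $\varphi$ are linearly independent. Hence there is a continuous compactly supported function $b$, with $|b|<1$, such that the numbers $\int\varphi(w-n)b(w)\dd w$, $0\le n<N$, are in any prescribed strict order. The first assertion follows by taking $j(w)=(1+b(w))e^{-\epsilon|w|}$ with $\epsilon$ small.

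For the second, choose an integer $d\ge3$ with $\widehat\varphi(2\pi/d)\ne0$, and take $j(w)=e^{-\epsilon|w|}(2+\cos(2\pi w/d))$. Since $B(w-1)\le B(w)^2/2$, the function $\varphi$ decays faster than any exponential at $-\infty$. By dominated convergence,
$$
e^{\epsilon n}\CE(X_{n+1})=c_n(\epsilon)+o(1),\qquad c_n(\epsilon)=\int_{\mathbb R}\varphi(v)e^{-\epsilon v}\Big(2+\cos\frac{2\pi(v+n)}d\Big)\dd v .
$$
The sequence $c_n(\epsilon)$ has period $d$, and $c_n(0)$ is not constant. For small $\epsilon>0$ we therefore have $e^{-\epsilon}c_{n+1}(\epsilon)>c_n(\epsilon)$ on some residue class modulo $d$. This completes the proof.
\end{proof}

Part (i) proves the conjecture for every lifetime with a decreasing density and finite mean. Part (ii) shows that, for all gamma and Weibull lifetimes, the cumulative entropies decrease from some index on. We end with the corresponding asymptotics under a fixed inspection law.

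\begin{corollary}
Let $G\in\RV_\alpha$ with $0<\alpha<\infty$, let $\mathbb E(Y)<\infty$, and let $K\in\RV_\theta$ with $\theta>0$. Then
$$
\mathbb E(V_n)\sim G^{-1}(1/n)\,\mathbb E\big(Z_\theta^{1/\alpha}\big),\qquad
\CE(V_n)\sim G^{-1}(1/n)\,\CE\big(Z_\theta^{1/\alpha}\big).
$$
\end{corollary}
\begin{proof}
Put $a_n=G^{-1}(1/n)$. By (\ref{unif}), $H_n(a_ny)\to\Phi_\theta(y^\alpha)$. By (\ref{dom}),
$$
-H_n\log H_n\le1-H_n\le(1-G)^n .
$$
We have $(1-G(a_ny))^n\to e^{-y^\alpha}$. The integrals of these functions over $(0,\infty)$ converge to that of the limit, by the convergence of the means of normalized minima when $\mathbb E(Y)<\infty$; see \cite[Proposition 2.1]{Re87}. Both relations follow from the generalized dominated convergence theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards, Washington.
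\bibitem{BH} Balkema, A. A. and de Haan, L. (1974). Residual life time at great age. \emph{Ann. Prob.} {\bf 2}, 792--804.
\bibitem{Ba} Baxter, L. A. (1982). Reliability applications of the relevation transform. \emph{Naval Res. Logist. Quart.} {\bf 29}, 323--330.
\bibitem{BMMR} Belzunce, F., Mart\'inez-Riquelme, C., Mercader, J. A. and Ruiz, J. M. Comparisons of policies based on relevation and replacement by a new one unit in reliability. arXiv:2601.17518.
\bibitem{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{Br} Bramson, M. (1983). Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} {\bf 44}, no.~285.
\bibitem{DL} Di Crescenzo, A. and Longobardi, M. (2009). On cumulative entropies. \emph{J. Statist. Planning Infer.} {\bf 139}, 4072--4087.
\bibitem{DT} Di Crescenzo, A. and Toomaj, A. (2015). Extension of the past lifetime and its connection to the cumulative entropy. \emph{J. Appl. Prob.} {\bf 52}, 1156--1174.
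\bibitem{Gn} Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. Math.} {\bf 44}, 423--453.
\bibitem{KP} Kapodistria, S. and Psarrakos, G. (2012). Some extensions of the residual lifetime and its connection to the cumulative residual entropy. \emph{Prob. Eng. Inf. Sci.} {\bf 26}, 129--146.
\bibitem{Kr} Krakowski, M. (1973). The relevation transform and a generalization of the gamma distribution function. \emph{Rev. Fran\c caise Automat. Informat. Rech. Op\'erat.} {\bf 7}, 107--120.
\bibitem{MP} Menon, G. and Pego, R. L. (2004). Approach to self-similarity in Smoluchowski's coagulation equations. \emph{Commun. Pure Appl. Math.} {\bf 57}, 1197--1232.
\bibitem{NP} Niethammer, B. and Pego, R. L. (1999). Non-self-similar behavior in the LSW theory of Ostwald ripening. \emph{J. Statist. Phys.} {\bf 95}, 867--902.
\bibitem{Pi} Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} {\bf 3}, 119--131.
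\bibitem{Re73} Resnick, S. I. (1973). Limit laws for record values. \emph{Stoch. Process. Appl.} {\bf 1}, 67--82.
\bibitem{Re87} Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, New York.
\bibitem{SY} Smerlak, M. and Youssef, A. (2016). Universal statistics of selected values. arXiv:1612.00843.
\bibitem{Sz} Szekeres, G. (1958). Regular iteration of real and complex functions. \emph{Acta Math.} {\bf 100}, 203--258.
\bibitem{Tu} Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{J. R. Statist. Soc.} B {\bf 38}, 290--295.
\end{thebibliography}
\end{document}
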